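\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\P{{\mathbb P}}\def\E{{\mathbb E}}\def\R{{\mathbb R}}
\def\A{{\mathcal A}}\def\W{{\mathcal W}}
\def\bfa{{\bf a}}\def\bfb{{\bf b}}\def\bfe{{\bf e}}\def\bfg{{\bf g}}
\def\bfu{{\bf u}}\def\bfv{{\bf v}}\def\bfw{{\bf w}}
\def\bfx{{\bf x}}\def\bfz{{\bf z}}
\def\hx{\widehat{\bf x}}\def\hs{\widehat s}\def\hJ{\widehat J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Heaviside Set Constrained Support Vector Machines:\\ Local Minimizers and Optimal Risk Bounds}
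\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data are seldom separable, so a support vector machine has to give up some margin constraints. The Heaviside set constrained model of Zhou, Pan and Xiu does this directly: it seeks the shortest classifier that violates at most $s$ of them. Uniform margin bounds apply to this model, but they contain logarithmic factors that cannot be removed for arbitrary feasible points. In this paper, we show that optimality removes them. Let $s$ be chosen to minimize $\sqrt s+\kappa\|\bfx\|$, where $\kappa$ is a large enough absolute constant, and let $L=\ln(e/\delta)$. Then, for any distribution on the unit ball and with probability at least $1-\delta$ over $m$ samples, every global minimizer $\bfx$ has misclassification probability at most
\[
\frac sm+O\Big(\frac{\sqrt{s(\|\bfx\|^2+L)}+\|\bfx\|^2+L}{m}\Big).
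\]
Consequently, the model attains the optimal agnostic rate for all margins and noise levels at once. We also bound the number of local minimizers independently of the dimension and the sample size, and derive a risk bound for every KKT or $\tau$-stationary point.
\end{abstract}

\section{Introduction}

This paper concerns the Heaviside set constrained support vector machine (SVM) of Zhou, Pan and Xiu \cite{ZPX}:
\begin{equation}\label{svm}
\min_{\bfx\in\R^n}~\|\bfx\|^2,\quad{\rm s.t.}\quad \nu(\bfx):=\|(A\bfx+{\bf 1})_+\|_0\le s,
\end{equation}
where $s\in\{0,1,\dots,m\}$ is called the budget. The $i$th row of $A$ is $-\bfu_i^\top$, where $\bfu_i=c_i\bfa_i$ is the $i$th sample multiplied by its label $c_i\in\{-1,1\}$. So $\nu(\bfx)$ is the number of violated margin constraints $\ip{\bfu_i}{\bfx}\ge1$. Suppose that $\bfu_1,\dots,\bfu_m$ are independent copies of a random vector $\bfu$ with $\|\bfu\|\le1$. The risk and the margin risk of $\bfx$ are
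\[
R(\bfx):=\P\{\ip{\bfu}{\bfx}\le0\},\qquad R_1(\bfx):=\P\{\ip{\bfu}{\bfx}<1\}.
\]
Nothing else is assumed about the distribution or about the sizes of $m$ and $n$. For data in a ball of radius $\rho$, replace $\|\bfx\|$ by $\rho\|\bfx\|$ in the bounds below. The objective $\|D\bfx\|^2$ of \cite{ZPX} with $D$ invertible is covered by a change of variables.

The reasons given in \cite{ZPX} for preferring \eqref{svm} to convex surrogates are statistical: the $0/1$ loss is expected to give the best guarantee on prediction, and $s$ is expected to be easy to select. The theorems there concern optimality conditions and a Newton method. We take up the statistical questions. How well do the solutions predict, how should $s$ be chosen, and does it matter whether a solution is global or only stationary?

\subsection{Background}

Throughout, $0<\delta<1$ and $L:=\ln(e/\delta)$. The bounds quoted here hold with probability at least $1-\delta$.

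{\bf The separable case.} For $s=0$, the problem \eqref{svm} is the hard-margin SVM \cite{CV}. Its risk is $O((n+L)/m)$ by Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}, which says nothing when $m\le n$. The sharp dimension-free bound
\begin{equation}\label{hard}
R(\bfx)=O\big((\|\bfx\|^2+L)/m\big)
\end{equation}
was proved by Hanneke and Kontorovich \cite{HK}. This is the closest earlier work.

{\bf The non-separable case.} Larsen and Schalburg \cite{LS} proved a uniform margin bound. For a classifier with $s$ margin errors and $1\le\|\bfx\|^2\le m$, it reads
\begin{equation}\label{uniform}
R(\bfx)\le\frac sm+O\bigg(\frac{\sqrt{s\big(\|\bfx\|^2\ln\frac{em}{s}+L\big)}+\|\bfx\|^2\ln\frac{em}{\|\bfx\|^2}+L}{m}\bigg).
\end{equation}
Both logarithms are necessary if the bound is to cover all such classifiers \cite{GKL,LS}. Any improvement must therefore use how $\bfx$ was computed. Convex surrogates have a separate weakness: their minimizers can have risk of order $\|\bfz\|R_1(\bfz)$ when a classifier $\bfz$ is available \cite{BLSS}.

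For general classes of finite VC dimension, empirical risk minimization can lose a similar logarithm \cite{HLZ}, while a specially designed learner avoids it \cite{MQZ}. For convex programs with discarded constraints, the bound of Campi and Garatti \cite{CG} does use optimality, but it depends on $n$. So do the classical counts of local minima with $s$ violated constraints \cite{Clarkson,GW}.

\subsection{Contributions}

\begin{itemize}
\item[1)] Our main result, Theorem \ref{thm:main}, removes both logarithms from \eqref{uniform} for the global minimizers of \eqref{svm}, with $s$ chosen from the optimal values by an explicit rule. The rule needs neither validation data nor knowledge of the margin or the noise level. The resulting rate is minimax optimal. To our knowledge, this is the first counterpart of \eqref{hard} for an SVM on non-separable data.
\item[2)] Theorem \ref{thm:count} counts local minimizers with no dependence on $m$ or $n$. In particular, at most $(e+s/K)^{O(K/g^2)}$ of them have squared norm at most $K$ and at most $s$ violations, each of size at least $g\in(0,1]$.
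\item[3)] Theorem \ref{thm:kkt} bounds the risk of every KKT point, and hence of every $\tau$-stationary point sought by the Newton method of \cite{ZPX}. It reduces to \eqref{hard} when $s=0$. Example \ref{ex:local} shows that the sharper bound in 1) fails for stationary points.
\end{itemize}

Two ideas come from \cite{HK}. One is to bound moments of the risk by counting sets of deleted samples. The other is to count such sets by trading entropy against variance through a KKT identity. In that setting every deleted sample is misclassified. Here violations may be arbitrarily small, and each large one may cost only a small amount of entropy, since the coefficient of $s/m$ has to equal one. To reach that coefficient, we combine our count with a perceptron approximation of the minimizer and a packing bound for points with nearly the fewest violations.

\subsection{Organization}

Section \ref{sec:local} describes and counts the local minimizers. Section \ref{sec:stat} treats the risk of stationary points. Section \ref{sec:global} gives the rule for $s$ and proves the main theorem, with one lemma deferred to the appendix. Section \ref{sec:end} states what remains open.

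\subsection{Notation}

A family is a finite list of vectors in the unit ball, with repetitions allowed. The training sample is $U=(\bfu_1,\dots,\bfu_m)$. We write
\[
y_i(\bfx):=1-\ip{\bfu_i}{\bfx},\qquad \Gamma_+(\bfx):=\{i:y_i(\bfx)>0\},
\]
so that $\nu(\bfx)=|\Gamma_+(\bfx)|$. We say that $\bfx$ violates $\bfu_i$ if $i\in\Gamma_+(\bfx)$. A superscript, as in $\Gamma_+^Z$, indicates that another family $Z$ is meant. For an index set $B$, the family $Z_{\overline B}$ is $Z$ with the members indexed by $B$ removed. Put $\ln_+t:=\max\{\ln t,0\}$. The letter $C$ denotes absolute constants, $C_\eta$ denotes constants depending only on $\eta$, and $a\lesssim b$ means $a\le Cb$.

\section{Properties of Local Minimizers}\label{sec:local}

The results of this section are deterministic and hold for any family $U$.

\subsection{KKT points}

We call $\bfx$ a KKT point of $U$ if there are multipliers $\lambda_i\ge0$ with
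\begin{equation}\label{kkt}
\bfx=\sum_i\lambda_i\bfu_i,\qquad \lambda_iy_i(\bfx)=0\quad\text{for all }i.
\end{equation}
Up to a factor $2$ in the multipliers, this is the notion of \cite{ZPX} with $s=\nu(\bfx)$. Such a point is $\tau$-stationary when the multipliers can be chosen with $2\tau\lambda_i\le y_{[s]}$, where $y_{[s]}$ is the smallest positive $y_i(\bfx)$ \cite[Proposition 2.2]{ZPX}. All $\tau$-stationary points satisfy \eqref{kkt}.

\begin{proposition}\label{prop:kkt}
The following statements hold.
\begin{itemize}
\item[a)] Every local minimizer of \eqref{svm} is a KKT point.
\item[b)] A KKT point $\bfx$ is determined by $\Gamma_+(\bfx)$, and $\sum_i\lambda_i=\|\bfx\|^2$. If $\bfx\ne0$, then $\|\bfx\|\ge1$.
\item[c)] A KKT point remains one when vectors that it violates are added to or removed from the family.
\end{itemize}
\end{proposition}
\begin{proof}
The conditions \eqref{kkt} say that $\bfx$ is the unique shortest point of the polyhedron $\{\bfz:y_i(\bfz)\le0,\ i\notin\Gamma_+(\bfx)\}$. If $\bfx$ is feasible for \eqref{svm}, so is this whole polyhedron, and a) follows by convexity. Uniqueness gives the first claim in b). The second follows by taking the inner product of \eqref{kkt} with $\bfx$. If $\bfx\neq0$, then $\ip{\bfu_i}{\bfx}=1$ for some $i$, so $\|\bfx\|\ge1$. Finally, violated vectors have zero multipliers, which gives c).
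\end{proof}

\subsection{Counting}

For $\alpha,\theta\in(0,1]$, define the cost of a violation $y>0$ and the cost of a point $\bfx$ by
\begin{equation}\label{cost}
\psi(y):=\alpha+2\ln_+(e\theta/y),\qquad \Psi_{\alpha,\theta}(\bfx):=\sum_{i\in\Gamma_+(\bfx)}\psi(y_i(\bfx)).
\end{equation}
The function $\psi$ is positive and convex, and it equals $\alpha$ for $y\ge e\theta$.

\begin{theorem}[Number of KKT points]\label{thm:count}
Let $K>0$ and $W\ge0$. Any family has at most
\[
\exp\big(W+9\theta^{-2}\ln(2e/\alpha)\,K\big)
\]
KKT points with $\|\bfx\|^2\le K$ and $\Psi_{\alpha,\theta}(\bfx)\le W$.
\end{theorem}
\begin{proof}
Put $\beta:=\ln(2e/\alpha)\ge1$ and $\Phi(v):=9\beta\theta^{-2}K^{2/3}v^{1/3}$. Let $X$ be a random KKT point with $\|X\|^2\le K$. Write ${\rm Ent}(X)$ for its Shannon entropy in nats, and set
\[
y_i:=y_i(X),\qquad v:=\E\|X-\E X\|^2\le K,\qquad I:=\{i:0<\P\{y_i>0\}<1\}.
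\]
We claim that
\begin{equation}\label{entropy}
{\rm Ent}(X)\le\sum_{i\in I}\E[\psi(y_i);\,y_i>0]+\Phi(v).
\end{equation}
The theorem follows by taking $X$ uniform on the points to be counted.

We prove \eqref{entropy} by induction on the number of values of $X$. It is clear for one value, so let $v>0$. Fix multipliers for each value. Since $\E X=\sum_i(\E\lambda_i)\bfu_i$ and $\sum_i\E\lambda_i=\E\|X\|^2\le K$, we have
\[
v=\E\|X\|^2-\|\E X\|^2=\sum_i(\E\lambda_i)(\E y_i).
\]
Hence some index $i$ has $\E\lambda_i>0$ and $\E y_i\ge v/K$. Both $y_i=0$ and $y_i>0$ then have positive probability, so $i\in I$. With $p:=\P\{y_i>0\}$ and $d:=\E[y_i\mid y_i>0]$, we get
\begin{equation}\label{pd}
pd\ge v/K.
\end{equation}

Now condition on whether $y_i>0$, and let $v'$ be the conditional variance. The two conditional means of $y_i$ differ by at least $d$. As $\|\bfu_i\|\le1$, the two conditional means of $X$ are at distance at least $d$. Thus $\E v'\le v-p(1-p)d^2$, and the concavity of $\Phi$ gives
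\[
\E\Phi(v')\le\Phi(v)-\Phi'(v)p(1-p)d^2,\qquad \Phi'(v)=3\beta\theta^{-2}(K/v)^{2/3}.
\]
Each conditional law has fewer values than $X$, and its index set is contained in $I\setminus\{i\}$. By Jensen's inequality, the $i$th term in \eqref{entropy} is at least $p\psi(d)$. By the chain rule and the induction hypothesis, it remains to show that the binary entropy satisfies
\begin{equation}\label{binary}
H_2(p)\le p\psi(d)+\Phi'(v)p(1-p)d^2.
\end{equation}
We use $H_2(p)=H_2(1-p)$ and $H_2(p)\le p\ln(e/p)$.

{\bf Case I:} $p<1/2$. Put $\zeta:=d^3K/(\theta^2v)$. From $\psi(d)\ge2\ln(\theta/d)$ and \eqref{pd},
\[
\frac{H_2(p)}p-\psi(d)\le1+\ln\zeta\le\frac32\zeta^{2/3}=\frac32\theta^{-4/3}(K/v)^{2/3}d^2\le\Phi'(v)(1-p)d^2.
\]

{\bf Case II:} $p\ge1/2$ and $d\le\theta$. Here $\psi(d)\ge2$, so $H_2(p)\le\ln2\le p\psi(d)$.

{\bf Case III:} $p\ge1/2$ and $d>\theta$. The concave function $t\ln(e/t)$ lies below its tangent at $\alpha/2$. Taking $t=1-p$ yields
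\[
H_2(p)\le\alpha/2+(1-p)\ln(2/\alpha)\le p\alpha+2\beta\theta^{-2}p(1-p)d^2.
\]
So \eqref{binary} holds in all cases.
\end{proof}

\begin{corollary}\label{cor:count}
Let $s\ge1$ and $0<g\le1$. At most $(2e\max\{1,s/K\})^{68K/g^2}$ local minimizers of \eqref{svm} satisfy $\|\bfx\|^2\le K$ and $y_i(\bfx)\ge g$ for all $i\in\Gamma_+(\bfx)$.
\end{corollary}
\begin{proof}
Take $\theta=g/e$, $\alpha=\min\{1,K/s\}$ and $W=K$ in Theorem \ref{thm:count}.
\end{proof}

For $g=1$ and integers $s\ge K$, the logarithm of this bound has the right order. Indeed, if the family consists of $s+K$ orthonormal vectors, then each of the $\binom{s+K}{K}$ sums of $K$ of them is such a local minimizer.

\section{Risk of Stationary Points}\label{sec:stat}

\subsection{A deletion inequality}

The following lemma turns counts into probabilities. It is the leave-one-out argument with $q$ samples left out.

\begin{lemma}\label{lem:delete}
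Let $\A$ be a measurable set of samples of size $m$, and let a region $D(U)\subseteq\R^n$ depend measurably on $U\in\A$. Let $q\ge1$. Suppose that, for every family $Z$ of $m+q$ vectors, at most $M$ index sets $B$ of size $q$ satisfy
\begin{equation}\label{goodB}
Z_{\overline B}\in\A\quad\text{and}\quad \text{all vectors indexed by $B$ lie in }D(Z_{\overline B}).
\end{equation}
If $\P\{\bfu\in D(U)\}\ge t>0$ for every $U\in\A$, then $\P(\A)\le M\big/\big(t^q\binom{m+q}q\big)$.
\end{lemma}
\begin{proof}
Let $Z$ consist of independent copies of $\bfu$. Each fixed $B$ satisfies \eqref{goodB} with probability at least $t^q\P(\A)$. Now sum over $B$.
\end{proof}

We shall use the lemma together with
\begin{equation}\label{binom}
\binom{m+q}q\ge\Big(\frac mq\Big)^q,\qquad \binom{j+q}q\Big/\binom{m+q}q\le\Big(\frac{j+q}m\Big)^q.
\end{equation}
In each application, $\A$ is the event that some KKT point has certain properties. We then select the one whose set $\Gamma_+$ comes first in a fixed order. This is a measurable choice by Proposition \ref{prop:kkt} b). The point selected for $Z_{\overline B}$ is denoted by $\bfx_B$.

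\subsection{KKT and $\tau$-stationary points}

\begin{theorem}[Risk of KKT points]\label{thm:kkt}
With probability at least $1-\delta$, every KKT point $\bfx$ of $U$ satisfies
\[
R(\bfx)\le\frac Cm\Big(\|\bfx\|^2+\sum_{i\in\Gamma_+(\bfx)}\Big(1+\ln_+\frac1{y_i(\bfx)}\Big)+L\Big).
\]
In particular, this holds for all local minimizers and $\tau$-stationary points of \eqref{svm}, for all $s$ and $\tau$ simultaneously.
\end{theorem}
\begin{proof}
Let $\Psi:=\Psi_{1,1/e}$, so that $\psi(y)=1+2\ln_+(1/y)$. Fix integers $W\ge0$ and $K\ge1$, and put $q:=W+113K+\lceil L\rceil$. Let $\A$ be the event that some KKT point has $\|\bfx\|^2\le K$, $\Psi(\bfx)\le W$ and $R(\bfx)\ge90q/m$. Take $D(U):=\{\bfu:\ip{\bfu}{\bfx}\le0\}$.

If $B$ satisfies \eqref{goodB}, then $\bfx_B$ is a KKT point of $Z$ by Proposition \ref{prop:kkt} c). Its cost in $Z$ is at most $W+q$, and so is its number of violations. The set $B$ is a subset of those violations. Since $9e^2\ln(2e)<113$, Theorem \ref{thm:count} allows
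\[
M=e^{W+q+113K}2^{W+q}\le(2e)^{2q}\le30^q.
\]
Lemma \ref{lem:delete} and \eqref{binom} give $\P(\A)\le3^{-q}$. The sum of these probabilities over $W$ and $K$ is less than $\delta$.
\end{proof}

The coefficient of $\nu(\bfx)$ in this theorem is larger than one. A bound with coefficient one and no logarithms would take the form
\begin{equation}\label{target}
\sqrt{mR(\bfx)}\le\sqrt{\nu(\bfx)}+C\big(\|\bfx\|+\sqrt L\big).
\end{equation}
Stationarity does not imply this.

\begin{example}\label{ex:local}
Let $\bfe_0,\dots,\bfe_d$ be orthonormal and $p:=1/(d+2)$. Let $\bfu$ equal $\bfv_0:=\bfe_0/\sqrt2$ with probability $p$. For each $j\ge1$, let it equal $\bfv_j:=\bfe_j/\sqrt2$ with probability $p/d$, and $\bfb_j:=\bfv_0-\bfv_j$ with probability $p$.

The point $\bfx_j:=2\bfv_0+2\bfv_j$ has norm $2$. Its inner product with $\bfb_j$, and with $\bfv_i$ for $i\notin\{0,j\}$, is $0$. With all other atoms it is $1$. Once every atom has been sampled, $\bfx_j$ is thus a $\tau$-stationary point for $s=\nu(\bfx_j)$ and any $\tau\le1/4$.

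As $m\to\infty$, the variables $(mR(\bfx_j)-\nu(\bfx_j))/\sqrt{mp}$ converge jointly to centered Gaussians $G_j$ with $\E G_j^2\le2$ and $\E(G_i-G_j)^2\ge2$ for $i\ne j$. By Sudakov's inequality and Gaussian concentration \cite{Vershynin}, $\max_jG_j\to\infty$ in probability as $d\to\infty$. Moreover, $\sqrt{mR(\bfx_j)}-\sqrt{\nu(\bfx_j)}$ converges to $G_j/(2\sqrt{2-1/d})$. So for any fixed $C$ and $\delta$, some $\bfx_j$ violates \eqref{target} with probability close to one when $d$, and then $m$, are large.
\end{example}

\section{Risk of Global Minimizers}\label{sec:global}

\subsection{Tuning $s$}

Let $r_s^2$ be the optimal value of \eqref{svm}, with $r_s=\infty$ if the problem is infeasible. Note that $r_m=0$. Given $\kappa>0$, choose
\begin{equation}\label{rule}
\hs\in\mathop{\rm argmin}_{0\le s\le m}~\big\{\sqrt s+\kappa r_s\big\},
\end{equation}
and let $\hx$ be any global minimizer of \eqref{svm} with $s=\hs$. Since $r_{\nu(\bfz)}\le\|\bfz\|$, we have $\nu(\hx)=\hs$ and
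\begin{equation}\label{opt}
\sqrt{\nu(\hx)}+\kappa\|\hx\|\le\sqrt{\nu(\bfz)}+\kappa\|\bfz\|\qquad\text{for all }\bfz\in\R^n.
\end{equation}

\begin{theorem}[Optimal risk bound]\label{thm:main}
There are absolute constants $\kappa_0$ and $C$ such that the following holds for any $\kappa\ge\kappa_0$. With probability at least $1-\delta$, every choice of $(\hs,\hx)$ satisfies
\begin{itemize}
\item[a)] $\sqrt{mR(\hx)}\le\sqrt{\hs}+\kappa\|\hx\|+C\sqrt L$;
\item[b)] $\sqrt{mR(\hx)}\le\inf_{\bfz\in\R^n}\big\{\sqrt{mR_1(\bfz)}+\kappa\|\bfz\|\big\}+C\sqrt L$.
\end{itemize}
\end{theorem}

Squaring gives the more familiar form.

\begin{corollary}\label{cor:main}
Let $\kappa=\kappa_0$. With probability at least $1-\delta$,
\begin{align*}
R(\hx)&\le\frac{\hs}m+C\,\frac{\sqrt{\hs\,(\|\hx\|^2+L)}+\|\hx\|^2+L}m,\\
R(\hx)&\le R_1(\bfz)+C\bigg(\sqrt{\frac{R_1(\bfz)(\|\bfz\|^2+L)}m}+\frac{\|\bfz\|^2+L}m\bigg)\quad\text{for all }\bfz\in\R^n.
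\end{align*}
\end{corollary}

\begin{remark}
No learning rule has a better dependence on $R_1(\bfz)$, $\|\bfz\|$ and $m$. Let the samples be supported on $d\ge2$ orthonormal vectors. Every labeling of these is realized by some $\bfz$ with $\|\bfz\|^2=d$ and $R_1(\bfz)=R(\bfz)$. The classical lower bounds for VC dimension $d$ \cite[Chapter 14]{DGL} then give a worst-case excess risk of order $\sqrt{R_1(\bfz)d/m}+d/m$, for $m\ge Cd$ and $R_1(\bfz)\le1/4$.
\end{remark}

The proof attaches to $\hx$ a second point $\bfw$ whose training violations form a subset of those of $\hx$. A new sample misclassified by $\hx$ is either violated by $\bfw$ or not. Samples of the first kind are charged to the $\nu(\bfw)$ common violations, and samples of the second kind to the other $\nu(\hx)-\nu(\bfw)$.

\subsection{The perceptron companion}

A \emph{run} on a family $Z$ starts from $\bfw=0$ with no index marked. While $\bfw$ violates some unmarked vector, take the first such vector and do one of two things: mark it and write $0$, or add it to $\bfw$ and write $1$. Let $\W(Z;k,b)$ be the set of final points of the runs that stop after at most $k$ ones and $b$ zeros. Part a) below is the perceptron argument of Novikoff \cite{Novikoff}.

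\begin{lemma}\label{lem:run}
The following statements hold.
\begin{itemize}
\item[a)] Let $\bfw$ arise from $0$ by $t$ additions, each of a vector violated by the current point. Then $\|\bfw\|^2\le3t$. If $\bfx$ violates none of the added vectors, then $t\le3\|\bfx\|^2$.
\item[b)] $|\W(Z;k,b)|\le\binom{k+b}k\le e^{2\sqrt{kb}}$. Each member has squared norm at most $3k$ and at most $b$ violations in $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Each addition increases $\|\bfw\|^2$ by $2\ip{\bfu}{\bfw}+\|\bfu\|^2\le3$. For the second claim, use $t\le\ip{\bfw}{\bfx}\le\sqrt{3t}\,\|\bfx\|$.

b) Pad the string of a run so that it has exactly $k$ ones and $b$ zeros. The padded string still determines the run. Next,
\[
\binom{k+b}k=\sum_j\binom kj\binom bj\le\sum_j\frac{(kb)^j}{j!^2}\le e^{2\sqrt{kb}}.
\]
The norm bound follows from a), and every vector violated at the end is marked.
\end{proof}

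The \emph{companion} $\bfw(\bfx)$ of $\bfx$ is the final point of the run on $U$ that marks a vector exactly when $\bfx$ violates it. By Lemma \ref{lem:run} a), this run has at most $3\|\bfx\|^2$ ones, and
\begin{equation}\label{companion}
\|\bfw(\bfx)\|\le3\|\bfx\|,\qquad\Gamma_+(\bfw(\bfx))\subseteq\Gamma_+(\bfx).
\end{equation}
If further vectors are inserted into $U$ and are marked whenever they are met, the run performs the same additions and ends at the same point. We first record a rough bound on the margin risk of the companion.

\begin{lemma}\label{lem:rough}
Let $\ell\ge1$ be an integer. With probability at least $1-e^{-\ell}$, every nonzero KKT point satisfies
$mR_1(\bfw(\bfx))\le27\big(\nu(\bfx)+3\lceil\|\bfx\|^2\rceil+\ell\big)$.
\end{lemma}
\begin{proof}
Fix integers $s\ge0$ and $K\ge1$, and put $q:=s+3K+\ell$. Let $\A$ be the event that some KKT point has $\nu(\bfx)=s$, $\|\bfx\|^2\le K$ and $R_1(\bfw(\bfx))\ge27q/m$. Take $D(U):=\{\bfu:\ip{\bfu}{\bfw(\bfx)}<1\}$. If $B$ satisfies \eqref{goodB}, then the companion of $\bfx_B$ belongs to $\W(Z;3K,s+q)$ and violates all of $B$. So we may take
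\[
M=\binom{s+q+3K}{3K}\binom{s+q}q\le3^{s+q+3K}\le9^q.
\]
Lemma \ref{lem:delete} gives $\P(\A)\le3^{-q}$. Now sum over $s$ and $K$.
\end{proof}

\subsection{Two estimates for admissible points}

Fix integers $K,\ell\ge1$ and $S\ge0$, and real numbers $E\ge0$ and $0<\eta\le1$. Put
\[
T:=S+K+\ell,\qquad \Delta:=\sqrt{T(K+\ell)}.
\]
Note that $\Delta\ge K+\ell$ and $\Delta\ge\sqrt{KS}$. The next definition lists the consequences of global optimality that the two estimates use.

\begin{definition}\label{def:adm}
A KKT point $\bfx$ with $\|\bfx\|^2\le K$ and $\nu(\bfx)\le S$ is \emph{admissible} if
\begin{itemize}
\item[i)] $\nu(\bfz)\ge\nu(\bfx)-E$ whenever $\|\bfz\|^2\le81K$;
\item[ii)] $|\{i:0<y_i(\bfx)\le t\}|\le tE$ for all $0<t\le1/2$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:common}
With probability at least $1-14e^{-\ell}$, the companion $\bfw$ of every admissible point satisfies
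\[
mR_1(\bfw)\le\nu(\bfw)+\eta E/2+C_\eta\Delta.
\]
\end{lemma}

The proof is in the appendix. The second estimate covers the errors that the companion does not account for.

\begin{lemma}\label{lem:private}
With probability at least $1-e^{-\ell}$, every admissible point $\bfx$ and its companion $\bfw$ satisfy
\[
m\,\P\{\ip{\bfu}{\bfx}\le0,\ \ip{\bfu}{\bfw}\ge1\}\le\nu(\bfx)-\nu(\bfw)+\eta E/2+C_\eta\Delta.
\]
\end{lemma}
\begin{proof}
By \eqref{companion} and Definition \ref{def:adm} i), the difference $\nu(\bfx)-\nu(\bfw)$ is an integer in $[0,E]$. Fix such an integer $j$. Put $\epsilon:=(\eta/60)^2$, $c:=9\epsilon^{-2}\ln(2e/\epsilon)$ and
\[
G_0:=7\epsilon E+4\sqrt{KS}+(c+3/\epsilon)K,\qquad G:=G_0+\ell+\ln(E+1).
\]
Since $\ln(E+1)\le\epsilon E+\ln(1/\epsilon)$, we have $G\le8\epsilon E+C_\eta\Delta$. Set
\[
q:=\lceil G/\sqrt\epsilon\,\rceil,\qquad t_j:=(j+q)e^{3\sqrt\epsilon}/m.
\]
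Let $\A$ be the event that, for some admissible point with $\nu(\bfx)-\nu(\bfw)=j$, the region
$D(U):=\{\bfu:\ip{\bfu}{\bfx}\le0,\ \ip{\bfu}{\bfw}\ge1\}$
has probability at least $t_j$. We count the sets $B$ in \eqref{goodB} by choosing in turn the companion, the point $\bfx_B$ and the set $B$.

The companion $\bfw$ of $\bfx_B$ lies in $\W(Z;3K,S+q)$. By Lemma \ref{lem:run} b), the logarithm of the number of choices is at most
\[
2\sqrt{3K(S+q)}\le4\sqrt{KS}+\epsilon q+3K/\epsilon.
\]

Given $\bfw$, remove from $Z$ all vectors that $\bfw$ violates, and call the rest $Z'$. This family depends only on $Z$ and $\bfw$. No vector of $B$ is removed, and every removed vector is violated by $\bfx_B$. By Proposition \ref{prop:kkt} c), $\bfx_B$ is a KKT point of $Z'$ with exactly $j+q$ violations. Those in $B$ have size at least $1$. For the others, Definition \ref{def:adm} ii) and $e\epsilon\le1/2$ give
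\[
\sum_i\ln_+\frac{e\epsilon}{y_i}=\int_0^{e\epsilon}|\{i:0<y_i\le t\}|\,\frac{dt}t\le e\epsilon E.
\]
So the cost $\Psi_{\epsilon,\epsilon}$ of $\bfx_B$ in $Z'$ is at most $\epsilon(j+q)+2e\epsilon E\le\epsilon q+7\epsilon E$. By Theorem \ref{thm:count}, there are at most $\exp(\epsilon q+7\epsilon E+cK)$ choices for $\bfx_B$.

Finally, $B$ consists of $q$ of the $j+q$ violations. Thus we may take $M=e^{G_0+2\epsilon q}\binom{j+q}q$. Lemma \ref{lem:delete} and \eqref{binom} yield
\[
\P(\A)\le\exp\big(G_0+2\epsilon q-3\sqrt\epsilon\,q\big)\le e^{G_0-G}=e^{-\ell}/(E+1).
\]
There are at most $E+1$ values of $j$. Since $e^{3\sqrt\epsilon}\le1+6\sqrt\epsilon\le2$,
\[
mt_j\le j+6\sqrt\epsilon E+2q\le j+22\sqrt\epsilon E+C_\eta\Delta,
\]
and $22\sqrt\epsilon\le\eta/2$ completes the proof.
\end{proof}

Adding the two estimates gives a bound that applies at any budget.

\begin{proposition}\label{prop:adm}
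With probability at least $1-15e^{-\ell}$, every admissible point satisfies
\[
mR(\bfx)\le\nu(\bfx)+\eta E+C_\eta\Delta.
\]
\end{proposition}

\begin{remark}
The proposition also covers the penalized $0/1$ model $\min\|\bfx\|^2+\mu\nu(\bfx)$, a form of which is studied in \cite{WSZZX}. A global minimizer with $\|\bfx\|^2\le K$ and $\nu(\bfx)\le S$ is admissible with $E=81K/\mu$. Condition i) is immediate. For ii), compare $\bfx$ with $\bfx/(1-t)$ and use $(1-t)^{-2}\le1+6t$ on $[0,1/2]$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\kappa\ge1$ and $\ell:=\lceil\ln(11/\delta)\rceil\lesssim L$. Write
\[
\hJ:=\sqrt{\hs}+\kappa\|\hx\|,\qquad J_*:=\inf_{\bfz}\big\{\sqrt{mR_1(\bfz)}+\kappa\|\bfz\|\big\},\qquad S:=\big\lfloor(J_*+2\sqrt\ell)^2\big\rfloor.
\]
Both $J_*$ and $S$ are deterministic. Fix a point $\bfz^*$ that comes within $1$ of the infimum. We work on the intersection of three events.
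\begin{itemize}
\item $\sqrt{\nu(\bfz^*)}\le\sqrt{mR_1(\bfz^*)}+\sqrt\ell$. By Bernstein's inequality, this fails with probability at most $e^{-\ell}$.
\item The conclusion of Lemma \ref{lem:rough}.
\item For every integer $K\ge1$, the conclusion of Proposition \ref{prop:adm} with $\eta=1/816$, $E=18\kappa\sqrt{SK}$, and $\ell+K$ in place of $\ell$.
\end{itemize}
The total failure probability is at most $(2+15/(e-1))e^{-\ell}\le\delta$.

By \eqref{opt} with $\bfz=\bfz^*$, we have $\hJ\le J_*+2\sqrt\ell$. Hence $\hs\le S$, and b) follows from a). If $\hx=0$, then $\hs=m$ and a) is trivial. Otherwise $\|\hx\|\ge1$, so $K:=\lceil\|\hx\|^2\rceil\le2\|\hx\|^2$.

We check that $\hx$ is admissible for this $K$. If $\nu(\bfz)<\hs$, then \eqref{opt} gives
\[
\hs-\nu(\bfz)\le2\sqrt S\,\big(\sqrt{\hs}-\sqrt{\nu(\bfz)}\big)\le2\kappa\sqrt S\,\big(\|\bfz\|-\|\hx\|\big).
\]
For $\|\bfz\|\le9\sqrt K$, this is condition i). For $\bfz=\hx/(1-t)$ with $t\le1/2$, the left-hand side is the number of indices with $0<y_i(\hx)\le t$, and $\|\bfz\|-\|\hx\|\le2t\sqrt K$. This gives condition ii).

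Next we bound $S$ by observed quantities. Using $\bfw(\hx)$ as a candidate in the definition of $J_*$, Lemma \ref{lem:rough} and \eqref{companion} give
\[
J_*\le\sqrt{27(\hs+3K+\ell)}+3\kappa\|\hx\|\le16\hJ+6\sqrt\ell.
\]
With $Q:=\hJ+\sqrt\ell$, it follows that $\sqrt S\le16Q$ and $\sqrt{S+2K+\ell}\le18Q$. Therefore
\[
\eta E\le\kappa Q\|\hx\|/2,\qquad \Delta=\sqrt{(S+2K+\ell)(2K+\ell)}\le18Q\big(2\|\hx\|+\sqrt\ell\big).
\]
Let $C_1\ge1$ be the constant $C_\eta$ of Proposition \ref{prop:adm} for $\eta=1/816$, and set $\kappa_0:=72C_1$. For $\kappa\ge\kappa_0$, using $\hs\le Q\sqrt{\hs}$, we obtain
\begin{align*}
mR(\hx)&\le\hs+(\kappa/2+36C_1)Q\|\hx\|+18C_1Q\sqrt\ell\\
&\le Q\big(\hJ+18C_1\sqrt\ell\big)\le\big(\hJ+18C_1\sqrt\ell\big)^2.
\end{align*}
This proves a). \qed

\section{Conclusion}\label{sec:end}

With the budget chosen by \eqref{rule}, the Heaviside set constrained SVM has the optimal risk on arbitrary bounded data, and its violation count and norm certify that risk. Stationary points obey a weaker dimension-free bound, and Example \ref{ex:local} shows that they cannot obey the sharp one.

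These results have limits. They are statistical and give no efficient way to find a global minimizer. We have not optimized the constants, and the value of $\kappa_0$ from our proof is far too large for practical use. Finally, we have not proved \eqref{target} for global minimizers at an arbitrary, untuned budget. There Proposition \ref{prop:adm} leaves the extra term $\eta E$, and we do not know whether it is needed.

\section{Appendix}

Lemma \ref{lem:common} rests on the fact that points with nearly the fewest violations have few essentially different violation sets. For a family $Z$, write $\nu^Z(\bfz):=|\Gamma_+^Z(\bfz)|$. Let ${\rm dist}(\bfz,\bfz')$ be the size of the symmetric difference of $\Gamma_+^Z(\bfz)$ and $\Gamma_+^Z(\bfz')$, and put
\[
\nu_*:=\min\{\nu^Z(\bfz):\|\bfz\|^2\le81K\}.
\]

\begin{lemma}\label{lem:pack}
Let $N,r>0$. Consider points $\bfw$ with $\|\bfw\|^2\le9K$ and $\nu^Z(\bfw)\le\min\{N,\nu_*+r\}$. Any set of such points with pairwise distances greater than $6r$ has at most $(27K+1)(1+N/r)^{27K}$ members.
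\end{lemma}
\begin{proof}
Let $\bfz_0=0$. For $t<27K$, obtain $\bfz_{t+1}$ by adding to $\bfz_t$ a uniformly chosen vector of $Z$ that $\bfz_t$ violates. If there is none, put $\bfz_{t+1}=\bfz_t$. Let $\bfz$ be the point at an independent uniform time in $\{0,\dots,27K\}$. By Lemma \ref{lem:run} a), every $\bfz_t$ has squared norm at most $81K$, so $\nu^Z(\bfz_t)\ge\nu_*$.

Fix one of the points $\bfw$. As long as $|\Gamma_+^Z(\bfz_t)\setminus\Gamma_+^Z(\bfw)|>r$, the next index lies outside $\Gamma_+^Z(\bfw)$ with conditional probability at least $r/(r+N)$. By Lemma \ref{lem:run} a), at most $27K$ such additions in a row are possible from the start. Hence, with probability at least $(1+N/r)^{-27K}$, some $t\le27K$ has
\[
|\Gamma_+^Z(\bfz_t)\setminus\Gamma_+^Z(\bfw)|\le r.
\]
For this $t$, we also have
\[
|\Gamma_+^Z(\bfw)\setminus\Gamma_+^Z(\bfz_t)|\le\nu^Z(\bfw)-\nu^Z(\bfz_t)+r\le2r.
\]
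Thus ${\rm dist}(\bfz,\bfw)\le3r$ with probability at least $(27K+1)^{-1}(1+N/r)^{-27K}$. The law of $\bfz$ does not depend on $\bfw$, and these events are disjoint for points at distance greater than $6r$.
\end{proof}

We also need Dudley's inequality \cite[Theorem 8.1.6]{Vershynin}. Let $\mathcal G\subset\R^m$ be a finite set that contains $0$ and lies in the ball of radius $a$. Let $\mathcal N(\rho)$ be its Euclidean covering number at radius $\rho$, and let $\sigma$ be a vector of independent uniform signs. Then, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{dudley}
\max_{\bfg\in\mathcal G}\ip{\sigma}{\bfg}\lesssim\int_0^{2a}\sqrt{\ln\mathcal N(\rho)}\,d\rho+a\sqrt\ell.
\end{equation}

\subsection*{The proof of Lemma \ref{lem:common}}

Put $b:=\eta E/2+C_\eta\Delta$, where the constant is fixed in Step 3. Let $\A$ be the event that some admissible point has a companion $\bfw$ with $mR_1(\bfw)>\nu(\bfw)+b+1$. Since $\Delta\ge1$, it suffices to prove $\P(\A)\le14e^{-\ell}$.

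On $\A$, select such a point $\bfx$. Let $U'$ be an independent copy of $U$, and let $\nu'$ count violations in $U'$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB}. So
\begin{equation}\label{symm}
\P(\A)\le2\,\P\big(\A\cap\{\nu'(\bfw)-\nu(\bfw)>b\}\big).
\end{equation}

Generate the two samples as follows. Draw a family $Z$ of $m$ consecutive pairs of independent copies of $\bfu$. Independent uniform signs $\sigma_i$ decide which member of the $i$th pair goes to $U$, and the other member goes to $U'$. From now on we condition on $Z$. For any $\bfz$,
\[
\xi(\bfz):=\nu'(\bfz)-\nu(\bfz)=\ip{\sigma}{\bfg(\bfz)},\qquad \nu^Z(\bfz)=2\nu(\bfz)+\xi(\bfz),
\]
where $g_i(\bfz)$ is the difference of the two violation indicators in the $i$th pair. Note that
\begin{equation}\label{metric}
\|\bfg(\bfz)\|^2\le\nu^Z(\bfz),\qquad\|\bfg(\bfz)-\bfg(\bfz')\|^2\le2\,{\rm dist}(\bfz,\bfz').
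\end{equation}
Define
\[
N:=200T,\qquad\W:=\W(Z;3K,N),\qquad H:=3K\ln\frac{e(N+3K)}{3K}.
\]
Then $|\W|\le e^H$ and $H\ge1$. Since $K\le T$, we also have
\begin{equation}\label{H}
H\lesssim K^{2/3}T^{1/3}\le\Delta.
\end{equation}

{\bf Step 1: the companion lies in $\W$.} The point $\bfw$ is the final point of the run on $Z$ that marks the vectors of $U'$ and the vectors of $U$ violated by $\bfx$. This run has at most $3K$ ones. Suppose that it has more than $N$ zeros. Its first $N$ marked vectors are determined by a string with $N$ zeros and at most $3K$ ones. They therefore form one of at most $\binom{N+3K}{3K}$ sets fixed by $Z$. At most $S$ of them belong to $U$.

For a fixed set of $N$ positions in $Z$, let $Y$ be the number that go to $U$. A pair with one position in the set contributes a factor $3/4$ to $\E2^{-Y}$, and a pair with both contributes $1/2\le(3/4)^2$. Hence $\P\{Y\le S\}\le2^S(3/4)^N$. So the probability that $\A$ holds and $\bfw\notin\W$ is at most
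\[
\exp\big(2\sqrt{3KN}+S\ln2-N\ln(4/3)\big)\le\exp(49T+T-57T)\le e^{-\ell}.
\]
We may now assume that $\W$ is nonempty, so that $\nu_*\le N$.

{\bf Step 2: the companion is nearly optimal on $Z$.} Let $\bfz_*$ attain $\nu_*$; it depends only on $Z$. By Hoeffding's inequality and \eqref{metric}, with probability at least $1-4e^{-\ell}$,
\[
|\xi(\bfz)|\le\sqrt{2N(H+\ell)}\qquad\text{for all }\bfz\in\W\cup\{\bfz_*\}.
\]
By \eqref{companion} and Definition \ref{def:adm} i), $\nu(\bfw)\le\nu(\bfx)\le\nu(\bfz_*)+E$. Therefore
\[
\nu^Z(\bfw)-\nu_*=2\big(\nu(\bfw)-\nu(\bfz_*)\big)+\xi(\bfw)-\xi(\bfz_*)\le r_*:=2E+2\sqrt{2N(H+\ell)}.
\]
So $\bfw$ belongs to $\W_0:=\{\bfz\in\W:\nu^Z(\bfz)\le\nu_*+r_*\}$, a set fixed by $Z$.

{\bf Step 3: chaining.} Apply \eqref{dudley} to $\mathcal G:=\bfg(\W_0)\cup\{0\}$ with $a=\sqrt N$. At every radius, $\ln\mathcal N(\rho)\lesssim H$. For $\rho\ge\sqrt{12r_*}$, put $r:=\rho^2/12$. By \eqref{metric}, a maximal subset of $\W_0$ with pairwise distances greater than $6r$ gives a $\rho$-cover of $\bfg(\W_0)$. Lemma \ref{lem:pack} then yields $\ln\mathcal N(\rho)\lesssim K\ln(e+12N/\rho^2)$. Splitting the integral at $\sqrt{12r_*}$, we obtain with probability at least $1-2e^{-\ell}$ that
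\begin{align*}
\max_{\bfz\in\W_0}\xi(\bfz)&\lesssim\sqrt{r_*H}+\sqrt{NK}+\sqrt{N\ell}\\
&\lesssim\sqrt{EH}+T^{1/4}H^{3/4}+(T\ell)^{1/4}H^{1/2}+\Delta\lesssim\sqrt{E\Delta}+\Delta,
\end{align*}
where the last step uses \eqref{H}. By the inequality of arithmetic and geometric means, this maximum is at most $b$ once $C_\eta$ is large enough.

Together, the three steps bound the probability on the right of \eqref{symm} by $7e^{-\ell}$. Hence $\P(\A)\le14e^{-\ell}$. \qed

\end{document}
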